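# Structural Controllability of Networked Relative Coupling Systems with Fixed Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of identical linear subsystems coupled through relative outputs, with an independent weight on every channel of every link. Input-reachability is known to decide the structural controllability of such a directed network when the subsystem has no fixed mode. This paper treats subsystems that have fixed modes, on networks with directed and undirected links. Under a general-position condition on the outputs, each fixed mode contributes three integers $g,h,\rho$. An input-reachable network of controllable subsystems is then structurally controllable if and only if, for each fixed mode, $g|X|+h\le\rho|\partial X|$ for every nonempty set $X$ of undriven vertices, where $\partial X$ is the in-boundary of $X$. For full or positive definite matrix weights, the criterion needs no general-position condition. For channel-wise weights some condition is unavoidable: no finite list of subsystem tests decides the question on all directed networks, even for subsystems of one fixed size. An exact criterion is also given for heterogeneous subsystems with nonzero outputs on directed matrix-weighted networks.

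## 1. Introduction

In a networked relative coupling system (NRCS), each subsystem responds to the differences between its own outputs and those of its neighbors. Vehicle formations, mechanical chains and power networks are of this kind. The interaction weights are seldom known, so one asks whether the network is controllable for almost all weights, in the spirit of Lin (1974). The most useful answers are *decoupled*: the subsystem is examined once, and what remains is a question about the graph.

Several such answers are known. Commault and Kibangou (2019) treated identical single-input-single-output (SISO) subsystems with independent interconnection entries. For NRCSs with at least one undriven vertex, Zhang, Xia and Zhai (2021, Th. 1) proved that a SISO network is structurally controllable exactly when the subsystem is controllable and observable and the graph is input-reachable. Their Theorem 3 extends this to multi-input-multi-output (MIMO) subsystems with differently weighted channels, provided that there is no fixed mode in the sense of Wang and Davison (1973). Zhang, Xia, Gao and Zhang (2020) obtained undirected versions, for single-input subsystems and for matrix-weighted MIMO subsystems without fixed modes. Recent work on matrix-weighted networks, such as Zhao (2026), concerns the different question of controllability for *all* admissible weights.

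Less is known when fixed modes are present. For scalar weights and diagonalizable network matrices, Xue and Roy (2018) showed that a certain density of actuators is then necessary. For differently weighted channels, any given instance can be decided by matroid intersection on the lumped system (Zhang and Zhou, 2019; Zhang et al., 2021). However, Zhang et al. (2021) remark that the subsystem and the topology then appear to interact in a way that resists a simple graphical description.

This paper gives such a description and shows that it has a limit.

1. For differently weighted channels, we replace the absence of fixed modes by a general-position condition, and obtain a necessary and sufficient vertex expansion inequality (Theorem 1). This contains Theorems 1 and 3(2) of Zhang et al. (2021), allows undirected links, and counts the uncontrollable eigenvectors. Subsystems with two channels, and observable ones with three, are settled without the condition (Corollary 1).
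2. For arbitrary subsystems on directed networks, no criterion based on finitely many subsystem tests exists (Theorem 2).
3. For full or positive definite matrix weights, the inequality is exact without general position (Theorem 3). This removes the fixed-mode hypothesis of Zhang et al. (2020). On directed networks with full weights, it extends to heterogeneous subsystems with nonzero outputs (Theorem 4).

MIMO networks whose channels are forced to share one weight are not considered.

*Notations:* We write $[r]=\{1,\dots,r\}$, $\sigma(A)$ for the spectrum of $A$, and $\mathbf e_i$ for the $i$th unit vector. The space $\mathbb C^X$ consists of the vectors in $\mathbb C^N$ supported on $X$. The *deficiency* of a matrix is its number of rows minus its rank. The *generic deficiency* is the least deficiency over the free parameters. Transposes are suppressed in tensor products of vectors.

## 2. Problem formulation

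### 2.1 Motivating example

Let each subsystem be
$$\dot x_1=v_1,\qquad \dot x_2=v_2,\qquad \dot x_3=x_2+v_3 .$$
Suppose that the channels $v_1$ and $v_2$ receive relative values of $x_1$, and that $v_3$ receives relative values of $x_3$. This subsystem is controllable and observable.

If an undriven subsystem has only one neighbor, then its $v_1$ and $v_2$ are proportional, so a combination of its $x_1$ and $x_2$ is conserved. Connectivity is therefore not enough. We shall see that structural controllability holds exactly when every nonempty set $X$ of undriven vertices has at least $|X|+1$ in-neighbors outside $X$.

### 2.2 Problem statement

The network has vertices $1,\dots,N$ and a set $\mathcal E$ of links, without self-loops. A link is directed or undirected, and an undirected link leads both ways. We write $e:j\to i$ if $e$ leads from $j$ to $i$. Each link $e$ has $r$ independent real weights $l_e^{[k]}$.

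With $A\in\mathbb R^{n\times n}$, $B=[b_1,\dots,b_r]$, and $C$ having rows $c_1,\dots,c_r$, the dynamics are
$$\dot x_i=Ax_i+Bv_i,\qquad v_{ik}=\sum_{e:j\to i}l_e^{[k]}c_k(x_j-x_i)+\delta_iu_{ik}.\tag{1}$$
Here $\delta_i=1$ on the set $\mathcal I_u$ of *driving vertices*, and $\delta_i=0$ on the remaining set $\mathcal F$ of *followers*.

Orient each undirected link arbitrarily. For $e:j\to i$ put $a_e=\mathbf e_i-\mathbf e_j$. Put $f_e=\mathbf e_i$ if $e$ is directed, and $f_e=a_e$ otherwise. The lumped system is
$$A_{\rm sys}=I_N\otimes A-\sum_{e,k}l_e^{[k]}(f_ea_e^{\intercal})\otimes(b_kc_k),\qquad B_{\rm sys}=[\mathbf e_i]_{i\in\mathcal I_u}\otimes B .$$

**Definition 1.** The NRCS is *structurally controllable* if $(A_{\rm sys},B_{\rm sys})$ is controllable for some, and hence almost all, weights.

The network is *input-reachable* if every follower can be reached by a path from $\mathcal I_u$. This is necessary, because the unreachable vertices evolve autonomously. Controllability of $(A,B)$ is also necessary, by the PBH test.

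**Problem 1.** Given these two necessary conditions, characterize structural controllability when $(A,B,C)$ may have *fixed modes*, that is, eigenvalues shared by $A+BKC$ for all diagonal $K$.

## 3. Preliminaries

**Boundaries and components.** For $X\subseteq\mathcal F$, let $E(X)$ be the set of links leading to a vertex of $X$. Let $\partial X$ be the set of vertices outside $X$ from which such a link starts. The *components of $X$* are the connected components of the graph $(X\cup\partial X,E(X))$, with directions ignored. Their number is $\omega(X)$.

Every component $K$ meets $X$, and $\partial(K\cap X)=K\setminus X$. In an input-reachable network this boundary is nonempty. Hence, if $X'$ is the part of $X$ lying in some chosen components, then
$$|\partial X|-\omega(X)\ \ge\ |\partial X'|-\omega(X')\ \ge\ 0.\tag{2}$$

**Rank-one parameter dependencies.** We use three known results. The first is Rado's theorem (Rado, 1942). Given finitely many finite sets of vectors, one can pick linearly independent representatives, one from each set, if and only if any $t$ of the sets together span at least $t$ dimensions, for every $t$.

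In the other two, the $\alpha_\nu$ are column vectors, the $\beta_\nu$ are row vectors, and the $l_\nu$ are free parameters.

**Lemma 1** (Corfmat and Morse, 1976; Zhang and Zhou, 2019). *For the real pair $(A_0+\sum_\nu l_\nu\alpha_\nu\beta_\nu,\,B_0)$, draw an arc $\nu'\to\nu$ if $\beta_\nu(sI-A_0)^{-1}\alpha_{\nu'}\not\equiv0$. Call $\nu$ a source if $\beta_\nu(sI-A_0)^{-1}B_0\not\equiv0$. The pair is structurally controllable if and only if every index on a cycle is reachable from a source and the PBH matrix has generic deficiency zero at every $\lambda\in\sigma(A_0)$.*

**Lemma 2** (Lovász, 1989; see also Soma, 2014). *For complex data, the generic rank of $P_0+\sum_\nu l_\nu\alpha_\nu\beta_\nu$ is the minimum, over index sets $J$, of*
$$\operatorname{rank}\begin{bmatrix}P_0&[\alpha_\nu]_{\nu\notin J}\\ \mathbf{col}\{\beta_\nu\}_{\nu\in J}&0\end{bmatrix}.$$
*Equivalently, with $U_J=\{w:w\alpha_\nu=0\text{ for all }\nu\notin J\}$, its generic deficiency is*
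$$\max_J\Big\{\dim U_J-\dim\big(U_JP_0+\operatorname{span}\{\beta_\nu:\nu\in J\}\big)\Big\}.$$

**The subsystem at a mode.** Let $(A,B)$ be controllable and fix $\lambda\in\mathbb C$. The solutions $(x,v)$ of $(\lambda I-A)x=Bv$ form an $r$-dimensional space. Parameterize it bijectively as $(x,v)=(M\xi,D\xi)$ with $\xi\in\mathbb C^r$. Let $d_k$ be the $k$th row of $D$, and let $q_k=c_kM$.

For $S\subseteq[r]$, let $\mathcal D_S$ and $\mathcal Q_S$ be the spans of $\{d_k\}_{k\in S}$ and $\{q_k\}_{k\in S}$. Define
$$g_S=|S|-\dim(\mathcal D_S+\mathcal Q_S),\qquad h_S=\dim(\mathcal D_S+\mathcal Q_S)-\dim\mathcal D_S,\qquad \rho_S=\dim\mathcal Q_S .$$
These integers do not depend on the parameterization, and $0\le h_S\le\rho_S\le|S|$. Also,
$$g_{[r]}=\dim\big(\ker(\lambda I-A)\cap\ker C\big)\ge0 .$$

We have $\lambda\in\sigma(A+BKC)$ exactly when $D-KCM$ is singular. Expanding the determinant by rows and applying Rado's theorem shows that $\lambda$ is a fixed mode if and only if $g_S>0$ for some $S$. This is a form of the test of Anderson and Clements (1981).

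## 4. NRCSs with differently weighted channels

**Definition 2.** A set $S\subseteq[r]$ is a *witness* for $\lambda$ if

- (W1) $g_T\le g_S$ for all $T\supseteq S$;
- (W2) any $\rho_S$ of the rows $q_k$, $k\in S$, are linearly independent;
- (W3) any $h_S$ of these rows are linearly independent modulo $\mathcal D_S$.

If $\lambda$ is not a fixed mode, the empty set is a witness. In general, any maximizer of $g_S$ satisfies (W1). Conditions (W2) and (W3) say that the $q_k$, $k\in S$, are in general position within their span. They hold after almost every invertible recombination of the outputs $c_k$, $k\in S$. Such a recombination preserves (W1) and $(g_S,h_S,\rho_S)$, so it also preserves the fixed mode when $g_S>0$.

Let $\operatorname{def}(\lambda)$ be the generic deficiency of $[\lambda I-A_{\rm sys},\,B_{\rm sys}]$. It is the generic number of independent uncontrollable left eigenvectors at $\lambda$.

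**Theorem 1.** *Suppose that $(A,B)$ is controllable and the network is input-reachable.*

*1) For every $\lambda\in\sigma(A)$ and $S\subseteq[r]$,*
$$\operatorname{def}(\lambda)\ \ge\ \max_{X\subseteq\mathcal F}\big\{g_S|X|+h_S\,\omega(X)-\rho_S|\partial X|\big\},\tag{3}$$
*with equality if $S$ is a witness for $\lambda$.*

*2) Suppose that every fixed mode has a witness, and choose one for each. Then the NRCS (1) is structurally controllable if and only if each chosen witness $S$ satisfies*
$$g_S|X|+h_S\le\rho_S|\partial X|\qquad\text{for all nonempty }X\subseteq\mathcal F.\tag{4}$$

Without fixed modes there is nothing to check, which gives Theorem 3(2) of Zhang et al. (2021). If $r=1$, a fixed mode is an unobservable mode, with witness $\{1\}$ and $(g,h,\rho)=(1,0,0)$. Then (4) fails whenever there is a follower, which gives their Theorem 1.

**Remark 1.** Condition (4) can be checked by $|\mathcal F|$ maximum flow computations. Let each vertex have a supply of $\rho_S$ units, usable by itself or by its out-neighbors. Let each follower demand $\rho_S+g_S$ units, and let one marked follower demand $h_S$ more. By Hall's theorem, (4) holds exactly when the demands can be met for every choice of the marked follower.

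The proof needs three intermediate results. For a set of links $J$, define
$$U(J)=\{w\in\mathbb C^{\mathcal F}:w^{\intercal}f_e=0\ \text{for all }e\notin J\},\qquad Y(J)=\operatorname{span}\{a_e:e\in J\},$$
and put $p(J)=\dim U(J)$. For $T\subseteq[r]$, let $P_T$ be the matrix with rows
$$\mathbf e_i\otimes d_k+\sum_{e:j\to i}l_e^{[k]}(\mathbf e_i-\mathbf e_j)\otimes q_k,\qquad i\in\mathcal F,\ k\in T.\tag{5}$$
Given link sets $J_1,\dots,J_r$, put
$$V_T=\sum_{k\in T}\big(U(J_k)\otimes d_k+Y(J_k)\otimes q_k\big),\qquad \Phi_T=\sum_{k\in T}p(J_k)-\dim V_T .$$

**Proposition 1.** *Suppose that $(A,B)$ is controllable and the network is input-reachable. Then:*

*a) the NRCS is structurally controllable if and only if $\operatorname{def}(\lambda)=0$ for all $\lambda\in\sigma(A)$;*

*b) $\operatorname{def}(\lambda)$ is the generic deficiency of $P_{[r]}$;*

*c) the generic deficiency of $P_T$ is the maximum of $\Phi_T$ over $J_1,\dots,J_r$.*

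*Proof:* See the appendix. $\square$

Proposition 1 comes from the known tools of Section 3. The main task is to reduce its maximum over $r$ unrelated link sets to a maximum over one vertex set.

Consider the graph formed by all vertices and the undirected links outside $J$. Call a connected piece of it a *cluster of $J$* if it is maximal and contains neither a driving vertex nor the head of a directed link outside $J$. The indicator vectors of the clusters form a basis of $U(J)$. Let $X(J)$ be the union of the clusters. If $J'\subseteq J$, then $U(J')\subseteq U(J)$, and so $X(J')\subseteq X(J)$.

**Lemma 3.** *Let the network be input-reachable and let $J'\subseteq J$. Let $X'$ be the part of $X=X(J)$ lying in those components of $X$ that meet $X(J')$. Then*
$$\dim Y(J)\ge p(J)+|\partial X'|-\omega(X')\ge p(J),$$
$$\dim\big(U(J')+Y(J)\big)\ge p(J)+|\partial X'| .$$

*Proof:* A link in $E(X)\setminus J$ is undirected and has both ends in one cluster of $J$. Choose a spanning tree of each cluster, which takes $|X|-p(J)$ links in total. Adding their vectors $a_e$ to $Y(J)$ gives a space containing $Y(E(X))$.

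The space $Y(E(X))$ consists of the vectors supported on $X\cup\partial X$ whose sum over each component is zero. Its dimension is $|X|+|\partial X|-\omega(X)$. Therefore
$$\dim Y(J)\ge p(J)+|\partial X|-\omega(X).$$

Each cluster of $J'$ lies in one component of $X$, and its indicator has nonzero sum there. So adding $U(J')$ to $Y(E(X))$ raises the dimension by $\omega(X')$. The same count gives
$$\dim\big(U(J')+Y(J)\big)\ge p(J)+|\partial X|-\omega(X)+\omega(X').$$
Both claims now follow from (2). $\square$

**Lemma 4.** *Let $z_e$ be finitely many vectors in one space, and let $\mathcal W_e$ be finite-dimensional subspaces of another. Then*
$$\dim\sum_e z_e\otimes\mathcal W_e\ \ge\ \sum_{t\ge1}\dim\operatorname{span}\{z_e:\dim\mathcal W_e\ge t\}.$$

*Proof:* Scan the $z_e$ in order of decreasing $\dim\mathcal W_e$, keeping each vector that is independent of those already kept. The spaces $z_e\otimes\mathcal W_e$ of the kept vectors form a direct sum. Its dimension is the right-hand side. $\square$

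***Proof of Theorem 1:*** Fix $\lambda$ and $S$, and drop the subscript from $g,h,\rho,\mathcal D,\mathcal Q$. Let $\gamma$ be the maximum in (3).

(Lower bound) The $|S||X|$ rows (5) with $i\in X$ and $k\in S$ lie in
$$\mathbb C^X\otimes(\mathcal D+\mathcal Q)\ \oplus\ \mathbb C^{\partial X}\otimes\mathcal Q ,$$
which has dimension $(|S|-g)|X|+\rho|\partial X|$. In each of these rows, the sum of the vertex blocks over any component of $X$ belongs to $\mathcal D$. Every component meets $X$, so this imposes $h\,\omega(X)$ independent linear conditions on the displayed space. These rows therefore have deficiency at least $g|X|+h\,\omega(X)-\rho|\partial X|$. Proposition 1b) gives (3).

(Upper bound) Let $S$ be a witness. By (W1), $g\ge g_{[r]}\ge0$. Fix $J_1,\dots,J_r$. By Proposition 1, it suffices to show that $\Phi_{[r]}\le\gamma$.

*Step 1: removing the channels outside $S$.* Let $T$ be disjoint from $S$. Modulo $\mathcal D+\mathcal Q$, the rows $\{d_k,q_k\}_{k\in T}$ span
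$$|T|+g_S-g_{S\cup T}\ge|T|$$
dimensions. By Rado's theorem, there are $z_k\in\{d_k,q_k\}$, $k\notin S$, that are independent modulo $\mathcal D+\mathcal Q$.

Thus $V_{[r]}$ contains the direct sum of $V_S$ and, for each $k\notin S$, one of the spaces $U(J_k)\otimes z_k$ and $Y(J_k)\otimes z_k$. By Lemma 3, that space has dimension at least $p(J_k)$. Hence
$$\Phi_{[r]}\le\Phi_S.\tag{6}$$
This step used only (W1).

If $\rho=0$, then $h=0$ and $\gamma=g|\mathcal F|$. In this case $|S|-g$ of the rows $d_k$, $k\in S$, are independent, and the corresponding spaces $U(J_k)\otimes d_k$ form a direct sum. So $\Phi_S\le g|\mathcal F|=\gamma$. From now on, assume $\rho\ge1$.

*Step 2: passing to nested link sets.* Put
$$T_e=\{k\in S:e\in J_k\},\qquad E_t=\{e:|T_e|\ge t\}.$$
By (W2), $\mathcal Q_{T_e}=\mathcal Q$ for $e\in E_\rho$. Replace every $J_k$, $k\in S$, by $J_k\cup E_\rho$. The space $\sum_{k\in S}Y(J_k)\otimes q_k$ does not change. So $\dim V_S$ grows by no more than $\sum_{k\in S}p(J_k)$ does, and $\Phi_S$ does not decrease. We may therefore assume that $E_\rho\subseteq J_k$ for all $k\in S$. Then $E_t=E_\rho$ for $\rho\le t\le|S|$.

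The function
$$p(J)=|\mathcal F|-\operatorname{rank}\{f_e|_{\mathcal F}:e\notin J\}$$
is supermodular, so the standard uncrossing argument applies. Replacing two incomparable sets by their union and intersection does not decrease the sum of their $p$-values, and it strictly increases the sum of their squared sizes. Starting from $(J_k)_{k\in S}$, this process ends at the chain $E_1\supseteq\dots\supseteq E_{|S|}$. With $p_t=p(E_t)$, we get
$$\sum_{k\in S}p(J_k)\le\sum_{t=1}^{\rho}p_t+(|S|-\rho)p_\rho.\tag{7}$$

*Step 3: bounding $\dim V_S$.* Put $U_*=U(E_\rho)$. Since $U_*\subseteq U(J_k)$ for all $k\in S$,
$$V_S\supseteq U_*\otimes\mathcal D+\sum_e a_e\otimes\mathcal Q_{T_e}.$$

First work modulo $\mathbb C^N\otimes\mathcal D$. If $e\in E_t$ and $t\le h$, then (W3) shows that $\mathcal Q_{T_e}$ has dimension at least $t$ modulo $\mathcal D$. By Lemma 4, the image of $V_S$ has dimension at least $\sum_{t=1}^h\dim Y(E_t)$.

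Next consider $V_S\cap(\mathbb C^N\otimes\mathcal D)$. It contains $U_*\otimes\mathcal D$ and every $a_e\otimes(\mathcal Q_{T_e}\cap\mathcal D)$. If $e\in E_t$ and $h<t\le\rho$, then (W2) gives $\dim(\mathcal Q_{T_e}\cap\mathcal D)\ge t-h$. Lemma 4, applied in $(\mathbb C^N/U_*)\otimes\mathcal D$, shows that the intersection has dimension at least
$$p_\rho\dim\mathcal D+\sum_{t=h+1}^{\rho}\Big(\dim\big(U_*+Y(E_t)\big)-p_\rho\Big).$$
Adding the two bounds and using $\dim\mathcal D=|S|-g-h$ yields
$$\dim V_S\ge(|S|-g-\rho)p_\rho+\sum_{t=1}^{h}\dim Y(E_t)+\sum_{t=h+1}^{\rho}\dim\big(U_*+Y(E_t)\big).\tag{8}$$

*Step 4: averaging.* For $1\le t\le\rho$, let $X_t$ be the part of $X(E_t)$ lying in those of its components that meet $X(E_\rho)$. Subtract (8) from (7), and apply Lemma 3 with $J=E_t$ and $J'=E_\rho$. This gives
$$\Phi_S\le g\,p_\rho+\sum_{t=1}^{h}\omega(X_t)-\sum_{t=1}^{\rho}|\partial X_t| .$$

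Each component of $X(E_{t+1})$ lies in a component of $X(E_t)$. Hence the partition of $X(E_\rho)$ induced by the components becomes finer as $t$ grows, and $\omega(X_1)\le\dots\le\omega(X_\rho)$. It follows that
$$\sum_{t=1}^{h}\omega(X_t)\le\frac h\rho\sum_{t=1}^{\rho}\omega(X_t).$$
Moreover, $p_\rho\le|X(E_\rho)|\le|X_t|$ and $g\ge0$. Therefore
$$\Phi_S\le\frac1\rho\sum_{t=1}^{\rho}\big(g|X_t|+h\,\omega(X_t)-\rho|\partial X_t|\big)\le\gamma .$$
Together with (6), this proves Statement 1).

(Statement 2) Eigenvalues that are not fixed modes have the empty witness, so their deficiency is zero. For a fixed mode, $\gamma=0$ implies (4), because $\omega(X)\ge1$ for $X\ne\emptyset$. Conversely, summing (4) over the sets $K\cap X$, where $K$ runs through the components of $X$, gives $\gamma=0$. Proposition 1a) completes the proof. $\square$

With few channels, a fixed mode without a witness can be handled directly.

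**Corollary 1.** *Let $(A,B)$ be controllable and the network input-reachable. Suppose that $r\le2$, or that $r=3$ and $(A,C)$ is observable. If a fixed mode $\lambda$ has no witness, then $\operatorname{def}(\lambda)=0$ if and only if the followers can be assigned distinct driving in-neighbors. Together with Theorem 1 and Proposition 1a), this decides structural controllability for all such subsystems.*

*Proof:* Let $S$ be an inclusion-minimal maximizer of $g_S$. Then $g_S\ge1$. Also $|S|\le2$, since observability gives $g_{[r]}=0$. Hence $\dim(\mathcal D_S+\mathcal Q_S)\le1$.

If all or none of the $q_k$, $k\in S$, vanished, $S$ would be a witness. So after renumbering, $S=\{1,2\}$ and $q_1=0\ne q_2$. Minimality gives $d_1\ne0$.

By (6) and Proposition 1, $\operatorname{def}(\lambda)$ equals the generic deficiency of the submatrix $P_S$. The rows $\mathbf e_i\otimes d_1$ eliminate all follower blocks from the rows of channel 2. What remains is a matrix of independent weights on the links from $\mathcal I_u$ to $\mathcal F$. It has full row rank exactly when the stated matching exists. $\square$

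**Remark 2.** Suppose that $\mathcal F\neq\emptyset$ and $g_S>0$, whether or not $S$ is a witness. Taking $X=\mathcal F$ in (3) shows that structural controllability requires
$$|\mathcal I_u|\ge\frac{g_SN+h_S}{g_S+\rho_S}.$$
On the complete graph, $|\partial X|=N-|X|$ for $X\neq\emptyset$, so this bound is equivalent to (4).

## 5. NRCSs whose fixed modes have no witness

Corollary 1 might suggest that a longer list of cases would cover all subsystems of a given size. The next result rules this out.

**Theorem 2.** *There are controllable and observable subsystems $\Sigma_\theta$, $\theta\in\mathbb R$, with $r=38$ and $n=76$, and input-reachable directed networks $\mathcal G_m$, $m\ge1$, such that the NRCS formed by $\Sigma_\theta$ and $\mathcal G_m$ is structurally controllable if and only if $m\theta\notin2\pi\mathbb Z$.*

*Consequently, on subsystems of this size, no function with finitely many values determines structural controllability together with the network.*

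*Proof:* (The subsystem) Let $\xi\in\mathbb R^{38}$ consist of the nineteen planar vectors
$$y,\ z,\ \tau_1,\dots,\tau_5,\ \phi_1,\dots,\phi_6,\ \psi_1,\dots,\psi_6 .$$
Let $R_\theta$ be the planar rotation by $\theta$. The table defines $38\times38$ matrices $D_0$ and $Q_0$. Each value of $k$ stands for two scalar channels, one for each planar coordinate.

| Type | Range of $k$ | Entry of $D_0\xi$ | Entry of $Q_0\xi$ |
|---|---|---|---|
| I | $1,2,3$ | $z-R_\theta y$ | $z$ |
| II | $1,\dots,5$ | $y-z$ | $y+\tau_k$ |
| III | $1,\dots,5$ | $\tau_k$ | $0$ |
| IV | $1,\dots,6$ | $\phi_k$ | $\psi_k$ |

Let $\Sigma_\theta$ be the controllable system $\ddot\xi+D_0\xi=v$ with output $Q_0\xi+\varepsilon\dot\xi$. At $\lambda$ we may take $D=\lambda^2I+D_0$ and $CM=Q_0+\varepsilon\lambda I$.

The eigenvalues of $\Sigma_\theta$ are bounded uniformly in $\theta$, and $Q_0$ does not depend on $\theta$. So we can fix $\varepsilon>0$ small enough that $CM$ is invertible at every nonzero eigenvalue. These eigenvalues are then observable and are not fixed modes. The table shows that $\ker D_0\cap\ker Q_0=0$, so $\Sigma_\theta$ is observable. By Theorem 1 and Proposition 1, it remains to decide whether $P_{[r]}$ has full generic row rank at $\lambda=0$.

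(The network) Start with the directed cycle $1\to2\to\dots\to2m\to1$ of followers. Give each even vertex one private driving in-neighbor. Give each odd vertex three private follower in-neighbors, called *relays*. Give each relay three private driving in-neighbors.

(Elimination) View the rows (5) as linear forms in the variables $y(i),z(i),\dots$ of the vertices. If some rows have full row rank on columns in which all other remaining rows vanish, deleting them preserves the deficiency. For generic weights, we can therefore delete the following rows in turn.

1. The type IV rows at each follower $i$, using the columns $\phi_k(i)$.
2. The type II rows at relays and even vertices, using the columns $\tau_k$ of a private driving in-neighbor.
3. The type I rows at each relay, using the columns $z$ of its three driving in-neighbors.
4. The type I rows at each odd vertex, using the columns $z$ of its three relays.

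In items 3 and 4, each planar coordinate gives a $3\times3$ block of independent weights.

The type III rows are the forms $\tau_k(i)$, $i\in\mathcal F$. All in-neighbors of an odd vertex are followers, so these rows eliminate every $\tau_k$ from the remaining type II rows. They can then be deleted as well.

At an even vertex $i$ with driving in-neighbor $j$, three rows per coordinate remain. They are combinations of
$$z(i)-R_\theta y(i),\qquad z(i)-z(i-1),\qquad z(i)-z(j).$$
At an odd vertex $i$ with relays $j_1,j_2,j_3$, five rows per coordinate remain. They are combinations of
$$y(i)-z(i),\qquad y(i)-y(i-1),\qquad y(i)-y(j_t)\quad(t=1,2,3),$$
where vertex $0$ means vertex $2m$. Each coefficient matrix is square, with one column of ones and independent weights elsewhere, so it is generically invertible. We may thus replace the rows by the displayed forms, and then delete the forms containing $z(j)$ or $y(j_t)$.

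What is left is a square system in the variables $y(i),z(i)$ on the cycle. For each even $i$ it reads
$$R_\theta y(i)=z(i)=z(i-1)=y(i-1)=y(i-2).$$
It is nonsingular exactly when $R_\theta^m-I$ is nonsingular, that is, when $m\theta\notin2\pi\mathbb Z$.

Finally, let $\ell<\ell'$ be positive integers. On $\mathcal G_\ell$, the subsystem $\Sigma_{2\pi/\ell'}$ gives a structurally controllable NRCS and $\Sigma_{2\pi/\ell}$ does not. A function that determines the answer must therefore take different values on all the $\Sigma_{2\pi/\ell}$. $\square$

In particular, the ranks of a fixed finite list of matrices built from $(A,B,C)$ cannot suffice, whatever graph conditions accompany them. This gives a precise form to the difficulty noted by Zhang et al. (2021).

## 6. Extensions to matrix weights and heterogeneous subsystems, with examples

Now let $C$ have any number $r'$ of rows, and let each link carry a free matrix $W_e\in\mathbb R^{r\times r'}$:
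$$v_i=\sum_{e:j\to i}W_eC(x_j-x_i)+\delta_iu_i.\tag{9}$$
Links may again be directed or undirected. For $\lambda\in\sigma(A)$, put
$$g=\dim\big(\ker(\lambda I-A)\cap\ker C\big),\qquad h=\dim C\ker(\lambda I-A),$$
$$\rho=\operatorname{rank}\begin{bmatrix}\lambda I-A&B\\ C&0\end{bmatrix}-n .$$

**Theorem 3.** *The NRCS with coupling (9) is structurally controllable if and only if $(A,B)$ is controllable, the network is input-reachable, and*
$$g|X|+h\le\rho|\partial X|$$
*for all $\lambda\in\sigma(A)$ and all nonempty $X\subseteq\mathcal F$. If $r'=r$, the same criterion holds when the $W_e$ must be symmetric and positive definite.*

*Proof:* The first two conditions are necessary as in Section 2, so assume them. Let $\mathcal D$ and $\mathcal Q$ be the row spaces of $D$ and $CM$. Comparing kernels gives
$$\dim(\mathcal D+\mathcal Q)=r-g,\qquad \dim\mathcal D=r-g-h,\qquad\dim\mathcal Q=\rho .$$

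(Necessity) The proof of Proposition 1b) applies with $l_e^{[k]}q_k$ in (5) replaced by the $k$th row of $W_eCM$. This row lies in $\mathcal Q$, which is all that the lower bound in Theorem 1 uses. Taking $S=[r]$ there gives the inequality.

(Sufficiency) Choose a generic real $r\times r'$ matrix $\Gamma$. At each of the finitely many eigenvalues, the $r\ge\rho$ rows of $\Gamma CM$ span $\mathcal Q$ and satisfy (W2) and (W3). Indeed, these are nonempty Zariski-open conditions on a complex $\Gamma$, and real matrices are Zariski dense. Thus $[r]$ is a witness for $(A,B,\Gamma C)$, with integers $g,h,\rho$. Theorem 1 gives controllable weights of the form $W_e=\Lambda_e\Gamma$ with $\Lambda_e$ diagonal.

If $r'=r$, take $\Gamma$ invertible and use the subsystem $(A,B\Gamma^{\intercal},\Gamma C)$. The factor $\Gamma^{\intercal}$ leaves $\mathcal D$ unchanged and transforms the external inputs invertibly. We obtain controllable weights $W_e=\Gamma^{\intercal}\Lambda_e\Gamma$. Almost all diagonal $\Lambda_e$ work, so they can be chosen positive. $\square$

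**Remark 3.** The proof shows that $r$ free parameters per link do as well as $rr'$. Fewer may not suffice. Take $A=0$, $B=I_r$, one nonzero output, and one follower with $r$ driving in-neighbors. Then $(g,h,\rho)=(r-1,1,1)$ and the criterion holds. But if all weights lie in a proper subspace of $\mathbb R^{r}$, so does the follower's velocity.

**Example 1** (The motivating example, continued). The only eigenvalue is $0$. With $M=I$, we have $d_1=d_2=0$, $q_1=q_2=[1,0,0]$, $d_3=[0,-1,0]$ and $q_3=[0,0,1]$. The set $\{1,2\}$ is a witness with $g=h=\rho=1$. So (4) reads $|\partial X|\ge|X|+1$, a condition that also implies input-reachability.

**Example 2** (A formation without altitude sensing). Let $\ddot z_i=v_i\in\mathbb R^3$, with matrix weights. Suppose that the vehicles sense relative velocity and relative horizontal position, but not relative altitude. Then $(g,h,\rho)=(1,2,2)$, and the criterion is $|X|+2\le2|\partial X|$.

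On an undirected chain, it holds exactly when both ends are driven and no three consecutive vehicles are followers. An undriven end or three consecutive followers violates it. Otherwise, a set $X$ made of $t$ maximal runs has $|X|\le2t$ and $|\partial X|\ge t+1$.

Finally, let vertex $i$ have its own subsystem $(A_i,B_i,C_i)$, with $r_i$ inputs and a common number $r'$ of outputs. The coupling is
$$v_i=\sum_{e:j\to i}W_e(C_jx_j-C_ix_i)+\delta_iu_i,\tag{10}$$
with free $W_e\in\mathbb R^{r_i\times r'}$. For $\lambda\in\mathbb C$, put
$$g_i=\dim\big(\ker(\lambda I-A_i)\cap\ker C_i\big),\qquad \mathcal H_i=C_i\ker(\lambda I-A_i),$$
$$\mathcal O_i=\{C_ix:(\lambda I-A_i)x\in\operatorname{im}B_i\}.$$

**Theorem 4.** *Suppose that all links are directed and all $C_i\ne0$. The NRCS with coupling (10) is structurally controllable if and only if every $(A_i,B_i)$ is controllable, the network is input-reachable, and*
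$$\sum_{i\in X}g_i+\dim\Big(\bigcap_{i\in X}\mathcal H_i\cap\bigcap_{j\in\partial X}\mathcal O_j\Big)\le\sum_{j\in\partial X}\dim\mathcal O_j\tag{11}$$
*for all $\lambda\in\bigcup_i\sigma(A_i)$ and all nonempty $X\subseteq\mathcal F$.*

*Proof:* The first two conditions are again necessary, so assume them. Then $G_i=C_i(sI-A_i)^{-1}B_i\not\equiv0$ for every $i$. Apply Lemma 1 with one parameter for each entry of each $W_e$.

(Cycles) Say that the entry $(k,k')$ of $W_e$ *senses* $i$ if $i$ is an end of $e$ and row $k'$ of $G_i$ is nonzero. An entry on a cycle senses some vertex. An entry that senses a driving vertex is a source.

Suppose that all entries sensing $j$ are reachable, and let $e:j\to i$. Since $G_j\not\equiv0$, a whole column of $W_e$ is reachable. That column acts on all inputs of $i$, so all entries sensing $i$ are reachable too. Induction along paths proves the cycle condition.

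(Ranks) Reduce the PBH matrix as in Proposition 1b). Row $(i,k)$ becomes the form $v_{ik}$ plus a combination of the coordinates of $C_ix_i-C_jx_j$ over the links $j\to i$. All coefficients of these combinations are independent parameters. By multilinearity of the minors and Rado's theorem, the rows are generically independent exactly when the forms occurring in any $t$ rows span at least $t$ dimensions.

Adding a further row of a follower already represented adds only one form. So it suffices to test all the rows of a set $X\subseteq\mathcal F$. Their forms act on the pairs $(x_i,v_i)$, $i\in X$, with $(\lambda I-A_i)x_i=B_iv_i$, and on the outputs in $\mathcal O_j$, $j\in\partial X$. This space has dimension $\sum_Xr_i+\sum_{\partial X}\dim\mathcal O_j$.

The forms all vanish exactly when $v_i=0$ on $X$ and the output is constant on each component $K$ of $X$. The rank condition is therefore
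$$\sum_{i\in X}g_i+\sum_K\dim\Big(\bigcap_{i\in K\cap X}\mathcal H_i\cap\bigcap_{j\in K\setminus X}\mathcal O_j\Big)\le\sum_{j\in\partial X}\dim\mathcal O_j .$$
This implies (11). Conversely, it follows by summing (11) over the sets $K\cap X$. $\square$

If the followers are observable and the network is input-reachable, (11) is automatic, because $g_i=0$ and $\partial X\ne\emptyset$. Theorem 4 thus contains the sufficient condition for heterogeneous SISO subsystems in Zhang et al. (2021, Cor. 3).

## 7. Conclusions

A fixed mode with a witness turns the connectivity requirement for structural controllability into a vertex expansion inequality with three coefficients computed from the subsystem. For full or positive definite matrix weights, no witness assumption is needed. For channel-wise weights and arbitrary subsystems, no finite list of subsystem tests suffices on directed networks. The 38 channels used to show this have not been optimized, and we do not determine the least number for which it happens.

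## Appendix: Proof of Proposition 1

a) This extends Theorem 3(1) of Zhang et al. (2021) and Proposition 1 of Zhang et al. (2020), and follows their use of Lemma 1. Take $A_0=I_N\otimes A$, $\alpha_{ek}=-f_e\otimes b_k$ and $\beta_{ek}=a_e^{\intercal}\otimes c_k$. We must verify the cycle condition.

Put $G=C(sI-A)^{-1}B$. There is an arc $(e',k')\to(e,k)$ exactly when $a_e^{\intercal}f_{e'}\ne0$ and $G_{kk'}\not\equiv0$. The index $(e,k)$ is a source exactly when $e$ has a driving end and row $k$ of $G$ is nonzero.

Let $(e_0,k_0)$ lie on a cycle. Following the cycle backwards repeatedly gives an infinite sequence $k_0,k_1,\dots$ with $G_{k_tk_{t+1}}\not\equiv0$. Take a shortest path from $\mathcal I_u$ to the set of ends of $e_0$. Call its links $e_\ell,\dots,e_1$ in the order traversed, where $\ell=0$ is allowed.

The links $e_{t+1}$ and $e_t$ share exactly one vertex, the one to which the path leads along $e_{t+1}$. Hence $a_{e_t}^{\intercal}f_{e_{t+1}}=\pm1$. So $(e_\ell,k_\ell)\to\dots\to(e_0,k_0)$ is a path starting at a source.

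b) A pair $(x,u)$ satisfies $(\lambda I-A_{\rm sys})x=B_{\rm sys}u$ exactly when each $(x_i,v_i)$, with $v_i$ given by (1), equals $(M\xi_i,D\xi_i)$ for a unique $\xi_i$. At a driving vertex, the formula for $v_i$ only determines $u_i$. At a follower, it says that the rows (5) annihilate $\xi$.

Thus the PBH matrix and $P_{[r]}$ have kernels of equal dimension. Each has $r|\mathcal I_u|$ more columns than rows, so their deficiencies agree.

c) In $P_T$, the weight $l_e^{[k]}$ multiplies the product of a column and a row. The column has the entry $(f_e)_i$ in position $(i,k)$ and zeros in the other channels. The row is $a_e\otimes q_k$.

An index set in Lemma 2 is therefore a family $(J_k)_{k\in T}$ of link sets, and $U_J=\bigoplus_{k\in T}U(J_k)$. The constant part of $P_T$ maps this space onto $\sum_kU(J_k)\otimes d_k$. The selected rows $a_e\otimes q_k$ span $\sum_kY(J_k)\otimes q_k$. Hence the quantity maximized in Lemma 2 is $\Phi_T$. $\square$
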